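# Local equivalence and constraint qualifications for tame single-level reformulations of bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wolfe reformulation of Li, Lin, Zhang and Zhu has three aims: explicit constraint functions, the same local solutions as the bilevel program, and a standard constraint qualification. This paper studies when any reformulation can meet all three. We allow any number of auxiliary variables. We require the data to be continuously differentiable, independent of the upper-level objective, and tame, that is, locally definable in an o-minimal structure.

We first give a linear lower-level program with one parameter and $m$ variables, together with three linear upper-level objectives, each having a unique local solution. Every reformulation of the above kind that satisfies the Mangasarian–Fromovitz condition, or only cone continuity, at its feasible points has at least $2^m/24$ spurious local minimizers for one of these objectives.

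We then obtain exact criteria for compact semialgebraic feasible regions. A reformulation without spurious local minimizers can satisfy linear independence, or cone continuity, if and only if every link in a triangulation of the region is empty, connected, or a pair of points. It can satisfy quasinormality, or an error bound, if and only if every link has at most two components.

**Keywords.** Bilevel programming, Single-level reformulation, Constraint qualification, Local minimizer, Lower bound, O-minimal structure.

**Mathematics Subject Classification.** 90C30, 90C33, 90C46, 14P10.

## 1 Introduction

In a bilevel program, a leader optimizes while anticipating a follower who solves an optimization problem of its own. We study the optimistic model

$$
(\mathrm{BP})\qquad \min\ F(x,y)\quad \text{s.t.}\quad x\in X,\ y\in S(x),
$$

where $X\subseteq\mathbb R^n$ is nonempty and $S(x)\subseteq\mathbb R^m$ is the solution set of

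$$
(\mathrm P_x)\qquad \min_y\ f(x,y)\quad \text{s.t.}\quad g(x,y)\le0,\ h(x,y)=0 .
$$

We assume that $S(x)\neq\emptyset$ on $X$, and we write $\Gamma:=\{(x,y):x\in X,\ y\in S(x)\}$ for the feasible region of (BP).

Nonlinear programming methods are applied to (BP) through a single-level description of $\Gamma$. The usual descriptions rely on

- the lower-level value function [16, 21],
- the lower-level KKT conditions [6],
- lower-level Lagrange, Wolfe or Mond–Weir duality [15, 13, 14].

Li, Lin, Zhang and Zhu [13] put forward three advantages of the Wolfe reformulation (WDP). Its constraints are given by formulas. It has the same global solutions as (BP) and, under further conditions involving all lower-level multipliers, the same local solutions. Finally, it satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) in an example. Their convergence theorem for KKT points uses the weaker constant positive linear dependence condition (CPLD).

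The closest later work is that of Dempe and Mehlitz [7]. For convex lower-level programs, they showed that the three duality-based reformulations suffer from failure of the MFCQ and from artificial local minimizers. Such minimizers were already known for the KKT reformulation [6] and for other models with auxiliary variables [4].

These results concern particular reformulations, and they leave open whether a better one exists. There are reasons to hope so. Stein [18] restored the linear independence constraint qualification (LICQ) for complementarity constraints by a piecewise polynomial lifting. Stein and Zemkoho [19] recently gave a reformulation of pessimistic bilevel programs for which the MFCQ can hold.

In this paper, we treat all tame reformulations whose constraints do not depend on $F$. Our first result is an exponential lower bound on the number of spurious local minimizers for a family of linear bilevel programs. It holds whatever the size of the reformulation, and it needs the MFCQ or the CPLD at only one point above each point of $\Gamma$.

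Our second result identifies the compact semialgebraic regions $\Gamma$ for which spurious minimizers can be avoided. The standard constraint qualifications from the LICQ to the error bound fall into exactly two groups, each described by a topological condition on $\Gamma$. In particular, the lower bound becomes false if the CPLD is weakened to quasinormality.

Section 2 fixes the model and collects background material. Section 3 proves the lower bound. Sections 4 and 5 show that the topological conditions are necessary and sufficient, respectively. Section 6 compares three classes of bilevel programs, and Section 7 concludes.

We write $a_+:=\max\{a,0\}$, componentwise for vectors. The columns of $\nabla G(w)$ are the gradients of the components of $G$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Preliminaries

This section introduces reformulations, constraint qualifications, and the facts about tame sets that we need.

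### 2.1 Single-level reformulations for bilevel programs

**Definition 2.1.** A *reformulation* of (BP) is a program

$$
(\mathrm R)\qquad \min_{w\in\mathbb R^N}\ F(\pi(w))\quad\text{s.t.}\quad G(w)\le0,\ H(w)=0,
$$

where $G,H,\pi$ are $C^1$ maps that do not depend on $F$, and $\pi$ maps the feasible set $M$ of (R) onto $\Gamma$. A local minimizer $w$ of (R) is *spurious* if $\pi(w)$ is not a local minimizer of (BP). We call (R) *locally equivalent* if it has no spurious local minimizer for any $C^1$ objective $F$.

Global minimizers of (R) and (BP) always correspond. By continuity, every feasible preimage of a local minimizer of (BP) is a local minimizer of (R). The definition involves only the set $\Gamma$, so we also apply it to sets that do not arise from a bilevel program.

For example, put $L(x,z,u,v):=f(x,z)+u^Tg(x,z)+v^Th(x,z)$. Then (WDP) has the constraints

$$
\begin{gathered}
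x\in X,\quad g(x,y)\le0,\quad h(x,y)=0,\\
f(x,y)\le L(x,z,u,v),\quad \nabla_zL(x,z,u,v)=0,\quad u\ge0 .
\end{gathered}
$$

If $X$ is given by smooth constraints and the hypotheses of [13, Theorem 3.1] hold, this is a reformulation with $\pi(x,y,z,u,v)=(x,y)$.

**Remark 2.1.** In [13, Example 4.1], where the MFCQ holds, (WDP) is not a reformulation in this sense; compare [7]. The lower-level program there is $\min\{y:y^3\le x,\ y\ge0\}$. The point $(x,y,z,u_1,u_2)=(8,1,-3,1,28)$ is feasible for (WDP), although $S(8)=\{0\}$.

The next criterion is due to Levin, Kileel and Boumal [12, Theorem 2.3]. We include a short proof for our setting.

**Lemma 2.1.** *A reformulation is locally equivalent if and only if $\pi:M\to\Gamma$ is an open map.*

**Proof.** An open map sends a neighborhood on which $w$ is optimal to a neighborhood on which $\pi(w)$ is optimal.

Conversely, let $U$ be a compact neighborhood of $w$ in $M$. Choose a smooth $F\le0$ whose zero set is $\pi(U)$. Then $w$ is a local minimizer of (R), so $\pi(w)$ is a local minimizer of (BP). Hence $F$ vanishes near $\pi(w)$ in $\Gamma$, and $\pi(U)$ is a neighborhood of $\pi(w)$. ∎

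### 2.2 Constraint qualifications for constrained optimization problems

Fix $\bar w\in M$ and let $I:=\{i:G_i(\bar w)=0\}$. For $w\in\mathbb R^N$, put

$$
C(w):=\{\nabla G_I(w)\lambda+\nabla H(w)\mu:\ \lambda\ge0,\ \mu\text{ arbitrary}\}. \tag{2.1}
$$

**Definition 2.2.** We use the following conditions at $\bar w$.

- The *cone-continuity property* (CCP) holds if $w^k\to\bar w$, $\nu^k\in C(w^k)$ and $\nu^k\to\nu$ imply $\nu\in C(\bar w)$.
- *Quasinormality* holds if there is no nonzero $(\lambda,\mu)$ with both of the following properties. First, $\lambda\ge0$ and $\nabla G(\bar w)\lambda+\nabla H(\bar w)\mu=0$. Second, along some sequence $w^k\to\bar w$, we have $\lambda_iG_i(w^k)>0$ whenever $\lambda_i\ne0$, and $\mu_jH_j(w^k)>0$ whenever $\mu_j\ne0$.
- The *error bound* holds if $\operatorname{dist}(w,M)\le c\,\|(G(w)_+,H(w))\|$ for some constant $c$ and all $w$ near $\bar w$.

The following implications are known [2, 3, 10]:

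$$
\text{LICQ}\Rightarrow\text{MFCQ}\Rightarrow\text{CPLD}\Rightarrow\text{CCP},\qquad
\text{CPLD}\Rightarrow\text{quasinormality}\Rightarrow\text{error bound}.
$$

The CCP is the weakest condition on the constraints under which limits of approximate KKT points are KKT points [2].

We call $\bar w$ *regular* if the CCP holds at all feasible points in a neighborhood of $\bar w$. The CPLD persists at nearby feasible points; see [13, Theorem 5.2], whose proof applies to any program. Thus every point satisfying the LICQ, the MFCQ or the CPLD is regular.

### 2.3 Tame sets and triangulations

"Definable" means definable in an o-minimal expansion of the real field. We use $C^1$ cell decomposition, the dimension inequality for frontiers, curve selection and the monotonicity theorem; see [8, 9].

**Definition 2.3.** The data $G,H,\pi$ are *tame* if each feasible point lies in an open ball on which they are definable in a common structure.

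Semialgebraic data and real-analytic data are tame. So are data given by finite formulas in the arithmetic operations, $\exp$, $\log$, $\max$ and $\min$. Semialgebraic sets are definable in every such structure.

We say that a set $E$ *borders* a set $Z$ if $E\cap Z=\emptyset$ and $Z\subseteq\operatorname{cl}E$.

**Lemma 2.2.** *Let finitely many definable sets $E_i$ border a nonempty definable set $Z\subseteq\mathbb R^N$. Then there are definable $C^1$ local coordinates, centered at a point of $Z$, with the following properties.*

(i) *Near the origin, $Z=\mathbb R^e\times\{0\}$.*

(ii) *For each $i$ there is a continuous curve $\gamma_i:[0,s_0)\to\{0\}\times\mathbb R^{N-e}$ such that $\|\gamma_i(s)\|=s$, $\gamma_i(s)\in E_i$ for $s>0$, and $d_i:=\lim_{s\downarrow0}\gamma_i(s)/s$ exists.*

**Proof.** Decompose $Z$ into $C^1$ cells. A cell of largest dimension has a point outside the closures of the other cells. Near that point, $Z$ is the graph of a definable $C^1$ map, and subtracting this map gives (i).

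Put $\varphi_i(z):=\min\{1,\inf\{\|v\|:(z,v)\in E_i\}\}$. Suppose that $\{\varphi_i>0\}$ has nonempty interior. Then $\varphi_i$ is continuous and positive on some ball, and hence bounded away from zero on a smaller one. This contradicts $Z\subseteq\operatorname{cl}E_i$.

A finite union of definable sets with empty interior has empty interior. So all $\varphi_i$ vanish at a common point, which we move to the origin. Curve selection and the monotonicity theorem now give (ii). ∎

A *triangulation* of a compact semialgebraic set $\Gamma$ is a semialgebraic homeomorphism $|K|\to\Gamma$, where $K$ is a finite simplicial complex. We need the following theorem of Pawłucki [17].

**Theorem 2.1.** *For every integer $r\ge1$, each compact semialgebraic set has a triangulation that extends to a semialgebraic $C^r$ map on an open neighborhood of $|K|$.*

Simplices are nonempty, and $\sigma^\circ$ denotes the relative interior of $\sigma$. The *link* of $\sigma\in K$ is the complex of all $\tau\in K$ that are disjoint from $\sigma$ and span with it a simplex $\sigma*\tau$ of $K$. Our two topological conditions are as follows.

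**(L1)** The link of every simplex is empty, connected, or consists of exactly two points.

**(L2)** The link of every simplex has at most two connected components.

For instance, two triangles with a single common vertex satisfy (L2) but not (L1). Three segments with a common endpoint satisfy neither.

## 3 Lower bound for linear bilevel programs

The lower bound rests on the following lemma. A related obstruction, for open polyhedral maps from convex polyhedra to finite partially ordered sets, appears in the work of Adam-Day, Bezhanishvili, Gabelaia and Marra [1]. Here the local structure of the domain must be derived from the CCP. We do this by a deformation argument of the kind used in critical point theory.

**Lemma 3.1.** *Let $\Omega$ be the intersection of $M$ with an open ball. Suppose that $\Omega$ is definable and that the CCP holds throughout $\Omega$. Let $Z\subseteq\Omega$ be nonempty and definable. Suppose that $\Omega\setminus Z$ is the disjoint union of two relatively open definable sets $U_1,U_2$, both bordering $Z$. Then $\Omega$ does not contain three disjoint definable sets that all border $Z$.*

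**Proof.** Suppose that $D_1,D_2,D_3$ are such sets, and apply Lemma 2.2 to $U_1,U_2,D_1,D_2,D_3$. We work in the new coordinates. This multiplies all gradients by a continuous invertible matrix, so it preserves the CCP.

Let $\gamma_1,\gamma_2$ and $d_1,d_2$ belong to $U_1,U_2$. Define $C(w)$ by (2.1) with $\bar w=0$, and let $\Lambda$ be the polar of $C(0)$. The convex cone $\Lambda$ contains the tangent cone of $M$ at $0$. In particular, it contains $\mathbb R^e\times\{0\}$, $d_1$ and $d_2$.

(i) We first show that

$$
\Lambda=(\mathbb R^e\times\{0\})+\mathbb Rd_1. \tag{3.1}
$$

It suffices to prove that every unit vector $d\in\Lambda\cap(\{0\}\times\mathbb R^{N-e})$ equals $-d_1$ or $-d_2$. Indeed, the choice $d=d_1$ then gives $d_2=-d_1$, and (3.1) follows.

Suppose that $d\ne-d_1,-d_2$. Put

$$
\ell_i(w):=(d+d_i)^Tw,\qquad c:=\tfrac12\min_{i=1,2}(1+d^Td_i)\in(0,1].
$$

Both $\ell_i$ vanish on $Z$ near $0$, and $\ell_i(d)=\ell_i(d_i)\ge2c$. If $\|\xi-d\|\le c/2$, then $\ell_i(\xi)\ge c$ and $\|\xi\|\le2$.

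The function $P:=\frac12\|(G_+,H)\|^2$ is $C^1$, and $\nabla P(w)\in C(w)$ near $0$. Since $d\in\Lambda$, the CCP yields

$$
d^T\nabla P(w)\le\tfrac c4\|\nabla P(w)\|
$$

on a small closed ball $B$ about $0$. Denote its radius by $3\delta$. We take $B$ inside the coordinate neighborhood, with $M\cap B\subseteq\Omega$. For $\eta>0$, the continuous vector field

$$
d-\frac{(d^T\nabla P)_+}{\|\nabla P\|^2+\eta^2}\,\nabla P
$$

differs from $d$ by at most $c/4$ on $B$. Its inner product with $\nabla P$ is at most $\eta/2$. Uniform approximation therefore gives a smooth vector field $\xi_\eta$ with

$$
\|\xi_\eta-d\|\le c/2,\qquad \xi_\eta^T\nabla P\le\eta\qquad\text{on }B .
$$

Fix $s\in(0,c\delta/4]$ so small that $a_i:=\gamma_i(s)$ satisfies $\ell_i(a_i)>0$ for $i=1,2$. The set $A:=\gamma_1([0,s])\cup\gamma_2([0,s])$ is a connected subset of $M$. Trajectories of $\xi_\eta$ starting in $A$ stay in $B$ up to time $\delta$.

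Let $Q_\eta$ be the union of the time-$\delta$ image of $A$ and the trajectories of $a_1,a_2$ over $[0,\delta]$. This set is compact and connected, and it contains $a_1$ and $a_2$. On $Q_\eta$ we have

$$
P\le\eta\delta,\qquad \max\{\ell_1,\ell_2\}\ge\min\{\ell_1(a_1),\ \ell_2(a_2),\ c\delta/2\}>0 .
$$

As $\eta\downarrow0$, a subsequence of the sets $Q_\eta$ converges in the Hausdorff metric. The limit is a connected subset of $\Omega\setminus Z$ that meets both $U_1$ and $U_2$. This contradiction proves (3.1).

(ii) We next show that $M$ is a manifold near $0$. By (3.1), $E:=C(0)$ is a linear subspace. For $w$ near $0$, the CCP implies $C(w)\cap E^\perp=\{0\}$. Moreover, the orthogonal projection of $C(w)$ to $E$ is all of $E$, because positive spanning is stable under small perturbations.

Given $\nu\in C(w)$, choose $\nu'\in C(w)$ with the opposite projection. Then $\nu+\nu'\in C(w)\cap E^\perp$, so $\nu'=-\nu$. Thus $C(w)$ is a subspace of dimension $\dim E$. In other words, $\Phi:=(G_I,H)$ has constant rank near $0$.

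By the rank theorem, $\Phi$ maps a neighborhood of $0$ onto a $C^1$ submanifold whose tangent space at $0$ is the range of $\Phi'(0)$. Since $\Lambda$ is a subspace, this range meets the cone $\mathbb R^I_-\times\{0\}$ only at $0$. The same is then true of the submanifold near $0$. Hence $M=\Phi^{-1}(0)$ locally, and this is a $C^1$ manifold with tangent space $\Lambda$ at $0$.

(iii) By (3.1), $M$ meets $\{0\}\times\mathbb R^{N-e}$ transversally in a $C^1$ curve through $0$. This curve has exactly two points of each small positive norm. The curves associated with $D_1,D_2,D_3$ supply three such points, a contradiction. ∎

We now describe the instances. The follower repeatedly folds an interval. Sugishita and Carvalho [20] use a related follower, which extracts digits, to prove NP-hardness with one upper-level variable.

**Example 3.1.** Let $k\ge1$, $m=k+2$, $X=[0,2^k]$ and $y=(s_1,\dots,s_k,a,b)$. With $s_0:=x$, the lower-level program is the linear program

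$$
\begin{aligned}
\min_y\quad&\sum_{j=1}^k2^{k-j}s_j\\
\text{s.t.}\quad&-s_j\le s_{j-1}-2^{k-j}\le s_j\quad(j=1,\dots,k),\\
&a+b=s_k,\quad a\ge0,\quad b\ge0 .
\end{aligned}
$$

Define $s_0^*:=x$ and $s_j^*:=|s_{j-1}^*-2^{k-j}|$. At a feasible point, put $\epsilon_j:=s_j-|s_{j-1}-2^{k-j}|\ge0$. Induction gives

$$
|s_j-s_j^*|\le\sum_{i\le j}\epsilon_i,\qquad s_j-s_j^*\ge\epsilon_j-\sum_{i<j}\epsilon_i .
$$

It follows that $\sum_j2^{k-j}(s_j-s_j^*)\ge\sum_j\epsilon_j$. Hence a feasible point is optimal exactly when $s_j=s_j^*$ for all $j$.

The first $k-1$ folds preserve the distance to the odd integers and send $X$ into $[0,2]$. So $s_k^*$ is the distance $\Delta(x)$ from $x$ to the odd integers. We may therefore identify $\Gamma$, up to homeomorphism, with

$$
\{(x,a,b):\ x\in X,\ a,b\ge0,\ a+b=\Delta(x)\}.
$$

Consider the three upper-level objectives

$$
F_1:=3a-x,\qquad F_2:=3b-x,\qquad F_3:=3a+x .
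$$

**Theorem 3.1.** *In Example 3.1, (BP) has exactly one local minimizer for each of $F_1,F_2,F_3$. Let (R) be any tame reformulation in which every point of $\Gamma$ is the image of at least one regular point. Then, for one of the three objectives, (R) has at least $2^m/24$ spurious local minimizers with distinct objective values.*

**Proof.** Consider $F_1$. If $a>0$, we can decrease $a$ while keeping $x$ fixed. If $a=0$ and $x<2^k$, we can increase $x$ while keeping $a=0$. So the only local minimizer is $(x,a,b)=(2^k,0,1)$. Likewise, the only local minimizers of $F_2$ and $F_3$ are $(2^k,1,0)$ and $(0,0,1)$.

For each odd integer $i\in X$, there is exactly one point $p_i\in\Gamma$ with $x=i$. Choose a regular point above $p_i$. Let $\Omega$ be the intersection of $M$ with a small open ball about it. We may assume that the data are definable on this ball, and that the CCP and $|x-i|<1$ hold on $\Omega$. Here $x,a,b$ denote components of $\pi$. Put

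$$
Z:=\Omega\cap\pi^{-1}(p_i),\qquad D_j:=\{w\in\Omega:F_j(\pi(w))<F_j(p_i)\}.
$$

The set $\Omega\setminus Z$ is the disjoint union of $U_1:=\Omega\cap\{x>i\}$ and $U_2:=\Omega\cap\{x<i\}$. We have $D_1,D_2\subseteq U_1$ and $D_3\subseteq U_2$. Also $D_1\cap D_2=\emptyset$, since a common point would satisfy

$$
0<3(x-i)=3(a+b)<2(x-i).
$$

Suppose that no point of $Z$ is a local minimizer of (R) for any $F_j$. Then $D_1,D_2,D_3$ all border $Z$, and so do $U_1$ and $U_2$. This contradicts Lemma 3.1.

Each of the $2^{k-1}$ points $p_i$ is therefore the image of a spurious local minimizer for some $F_j$. One objective occurs at least $2^{k-1}/3=2^m/24$ times. Its values at the points $p_i$ are distinct. ∎

**Remark 3.1.** The lower-level program is linear and satisfies the Slater condition, so all lower-level hypotheses of [13] hold. The theorem uses no complexity assumption. It applies even to reformulations with exponentially many variables and constraints.

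## 4 Necessary conditions for local equivalence

We begin with a counterpart of Lemma 3.1 for error bounds.

**Lemma 4.1.** *Let $\Omega$ be the intersection of $M$ with an open ball. Suppose that $\Omega$ is definable and that the error bound holds throughout $\Omega$. If $Z\subseteq\Omega$ is nonempty and definable, then $\Omega\setminus Z$ is not the disjoint union of three relatively open definable sets that all border $Z$.*

**Proof.** Suppose that $U_1,U_2,U_3$ are such sets. Use the coordinates and curves of Lemma 2.2. The coordinate change is locally bi-Lipschitz, so it preserves the error bound.

The constraint functions are $C^1$. Hence, as $a,b\in M$ tend to $0$, the constraint violation at $(a+b)/2$ is $o(\|a-b\|)$. For all $a,b\in M$ close to $0$, the error bound thus gives $c\in M$ with

$$
\Big\|c-\frac{a+b}2\Big\|\le\frac{\|a-b\|}{20}. \tag{4.1}
$$

Fix a small $s>0$ and put $a_i:=\gamma_i(s)$. Since $\|a_1+a_2+a_3\|^2\ge0$, we may assume that $a_1^Ta_2\ge-s^2/2$. The segment $[a_1,a_2]$ then has distance at least $s/2$ from $Z$.

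Start with the chain $a_1,a_2$, and repeatedly insert a point satisfying (4.1) between each pair of consecutive points. After $j$ rounds, consecutive points are at most $2s(11/20)^j$ apart. Every point has distance at most

$$
\frac{2s}{20}\sum_{j\ge0}\Big(\frac{11}{20}\Big)^j=\frac{2s}9
$$

from the segment. All chains therefore lie in the compact set

$$
Q:=\{w\in M:\operatorname{dist}(w,[a_1,a_2])\le s/4\}\subseteq\Omega\setminus Z .
$$

The sets $Q\cap U_i$ are compact and partition $Q$, so they have positive distances from one another. But the chains join $Q\cap U_1$ to $Q\cap U_2$ with arbitrarily short steps, a contradiction. ∎

In the next theorem, $\pi$ need only be defined and continuous on $M$. We use this later.

**Theorem 4.1.** *Let $\Gamma$ be compact and semialgebraic, and let $K$ be the complex of any triangulation of $\Gamma$. Let $G,H$ be $C^1$, let $\pi:M\to\Gamma$ be continuous and open, and let these data be tame.*

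(i) *If every point of $\Gamma$ is the image of a regular point, then $K$ satisfies (L1).*

(ii) *If every point of $\Gamma$ is the image of a point where the error bound holds, then $K$ satisfies (L2).*

**Proof.** Identify $\Gamma$ with $|K|$, and fix a simplex $\sigma$ with link $K_\sigma$. The open star

$$
O:=\sigma^\circ\cup\bigcup_{\tau\in K_\sigma}(\sigma*\tau)^\circ
$$

is open in $\Gamma$. The components of $O\setminus\sigma^\circ$ are open, and they correspond to the components of $K_\sigma$.

Choose a point above $\sigma^\circ$ with the assumed property. Let $\Omega$ be the intersection of $M$ with a small open ball about it. We may assume that the data are definable there, that $\pi(\Omega)\subseteq O$, and that the CCP, respectively the error bound, holds throughout $\Omega$.

Put $Z:=\Omega\cap\pi^{-1}(\sigma^\circ)$. Since $\pi$ is open, each of the disjoint sets

$$
D_\tau:=\Omega\cap\pi^{-1}((\sigma*\tau)^\circ),\qquad \tau\in K_\sigma,
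$$

borders $Z$.

(i) Suppose that $K_\sigma$ is disconnected and is not a pair of points. Dividing its components into two nonempty groups splits $\Omega\setminus Z$ into two relatively open sets bordering $Z$. Also, $K_\sigma$ has at least three simplices, so there are at least three sets $D_\tau$. This contradicts Lemma 3.1.

(ii) Suppose that $K_\sigma$ has at least three components. Dividing them into three nonempty groups contradicts Lemma 4.1. ∎

## 5 Construction of locally equivalent reformulations

In this section, we prove the converses of Theorem 4.1. Fix an integer $r\ge1$. We call a map *admissible* if it is semialgebraic and $C^r$ on a whole Euclidean space.

### 5.1 Triangular constraint systems

**Definition 5.1.** A *tower* is a constraint system, or its solution set, of the form

$$
T=\{w\in\mathbb R^N:\ \alpha_j(w)\le w_j\le\beta_j(w)\ \text{ for }j\in J\}.
$$

Here $\alpha_j,\beta_j$ are admissible, depend only on $w_1,\dots,w_{j-1}$, and satisfy $\alpha_j\le\beta_j$ everywhere. Coordinates outside $J$ are *free*. The tower is *strict* if $\alpha_j<\beta_j$ everywhere for all $j\in J$.

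**Lemma 5.1.** *Every tower is quasinormal at all its points. Every strict tower $T\subseteq\mathbb R^N$ is the image of $\mathbb R^N$ under an admissible map that is open as a map to $T$.*

**Proof.** Suppose that a multiplier violates quasinormality. Let $j$ be the largest index for which one of the two bounds has a nonzero multiplier. The $j$th component of the gradient equation shows that both bounds have the same positive multiplier. Both must then be violated at the same points, which contradicts $\alpha_j\le\beta_j$.

For a strict tower, the recursion $w_j=\alpha_j(w)+\theta_j(\beta_j(w)-\alpha_j(w))$, $j\in J$, gives an admissible homeomorphism from a product of lines and intervals $[0,1]$ onto $T$. Now substitute $\theta_j=4\xi_j^2/(1+\xi_j^2)^2$, which is an open surjection from $\mathbb R$ to $[0,1]$. ∎

We need to shrink a tower to a chosen point $c\in T$ without losing openness. For $a\ge0$ and $\rho>0$, put

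$$
\kappa(a,\rho):=\frac{a}{1+(a/\rho-1)_+^{\,r+1}} .
$$

Then $0\le\kappa(a,\rho)\le\min\{a,2\rho\}$, and $\kappa(a,\rho)=a$ when $a\le\rho$. For $a>0$, the function $\kappa(a,\cdot)$ is positive, and it is strictly increasing on $(0,a]$.

For $j\in J$, choose a constant $\theta_j\in[0,1]$ such that $\mu_j:=\alpha_j+\theta_j(\beta_j-\alpha_j)$ satisfies $\mu_j(c)=c_j$. Define $T(\rho)$ by

$$
\begin{aligned}
\mu_j-\kappa(\mu_j-\alpha_j,\rho)\le w_j&\le\mu_j+\kappa(\beta_j-\mu_j,\rho)&&(j\in J),\\
c_j-\rho\le w_j&\le c_j+\rho&&(j\notin J).
\end{aligned}
$$

Substituting for $\rho$ a positive admissible function of new free variables, placed first, gives another tower. It is strict if $T$ is strict.

**Lemma 5.2.** *The sets $T(\rho)$ are compact subsets of $T$. They shrink to $\{c\}$ as $\rho\downarrow0$, and they contain any given bounded subset of $T$ when $\rho$ is large. If $\rho<\rho'$, then $T(\rho)$ lies in the interior of $T(\rho')$ relative to $T$.*

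**Proof.** The inequality $\kappa\le a$ gives $T(\rho)\subseteq T$. Compactness and shrinking follow from $\kappa\le2\rho$, by induction over the coordinates. On a bounded set, the bounds with $j\in J$ agree with the original ones for large $\rho$, and the other bounds are inactive.

For the last claim, take $w\in T(\rho)$ and a bound with $j\in J$. Let $a$ be the value at $w$ of the first argument of $\kappa$. If $a<\rho'$, the bound for $T(\rho')$ agrees near $w$ with the original bound. If $a\ge\rho'$, then $\kappa(a,\rho)<\kappa(a,\rho')$, so that bound is inactive at $w$. The bounds of $T(\rho')$ with $j\notin J$ are inactive as well. ∎

Put $q(z):=2+z/\sqrt{1+z^2}$. This function is strictly increasing, with values in $(1,3)$. Increasing $z$ slightly and applying Lemma 5.2 shows that

$$
\{(z,w):w\in T(q(z)\rho)\}\to T,\qquad(z,w)\mapsto w, \tag{5.1}
$$

is an open map. The same holds for a product of two towers with a common variable $z$.

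### 5.2 Open maps onto simplicial complexes

Realize $K$ with its vertices at the unit vectors $e_v$. A *chart* of $K$ is a tower $T$ together with an admissible map $\psi$ that restricts to an open map $T\to|K|$. It need not be injective. We call the chart strict if $T$ is strict.

**Lemma 5.3.** *If the images of two charts intersect, there is a chart whose image contains both. It can be chosen strict if both given charts are strict.*

**Proof.** Let the charts be $(T_1,\psi_1)$ and $(T_2,\psi_2)$. The relative interiors of the maximal simplices are open in $|K|$, and their union is dense. So we can choose a maximal simplex $\sigma$ and points $c^i\in T_i$ with $\psi_i(c^i)\in\sigma^\circ$.

Shrink $T_i$ toward $c^i$, and choose $\delta>0$ with $\psi_i(T_i(9\delta))\subseteq\sigma^\circ$ for $i=1,2$. Put $\rho(t):=\delta(t+\sqrt{1+t^2})$. Let $\chi:\mathbb R\to[0,1]$ be admissible, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[1,\infty)$. Define

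$$
\begin{aligned}
T&:=\{(t,z,w^1,w^2):\ w^1\in T_1(q(z)\rho(-t)),\ w^2\in T_2(q(z)\rho(t))\},\\
\psi&:=(1-\chi(t))\,\psi_1(w^1)+\chi(t)\,\psi_2(w^2).
\end{aligned}
$$

Then $T$ is a tower, and it is strict if $T_1,T_2$ are.

For $|t|\ge1$, $\psi$ equals one of the two given maps. For $|t|<1$, both radii are below $9\delta$, so $\psi$ is a convex combination of two points of $\sigma^\circ$. A fixed convex combination is an open map $\sigma^\circ\times\sigma^\circ\to\sigma^\circ$.

By (5.1), the restriction of $\psi$ to every slice $t=\text{const}$ is therefore an open map to $|K|$. Hence $\psi$ is open. Letting $t\to\mp\infty$ shows that its image contains both given images. ∎

**Lemma 5.4.** *Let $|K|$ be nonempty and connected. Under (L2), $K$ has a surjective chart. Under (L1), it has a surjective chart whose tower is a whole Euclidean space.*

**Proof.** We use induction on $\dim K$. For a point, take a constant map.

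Let $\dim K\ge1$, and let $K_v$ be the link of a vertex $v$. It is nonempty and has smaller dimension. The link of $\tau$ in $K_v$ is the link of $v*\tau$ in $K$. So the induction hypothesis applies to each component of $K_v$.

Put $W:=\{s\lambda:s\ge0,\ \lambda\in|K_v|\}$. The admissible map

$$
\nu\mapsto\frac{e_v+(\mathbf 1^T\nu)\,\nu}{1+(\mathbf 1^T\nu)^2}
$$

is a homeomorphism from $W$ onto the open star of $v$. It suffices to construct an admissible open surjection from a tower onto $W$, using a strict tower under (L1). Indeed, the open stars cover the connected set $|K|$, so Lemma 5.3 joins the resulting charts one at a time. Under (L1), Lemma 5.1 then removes the constraints.

We will use the fact that continuous semialgebraic functions on a Euclidean space grow at most polynomially [5]. This applies to all derivatives of order at most $r$ of an admissible map.

(i) Assume (L1). If $K_v$ consists of two vertices $a,b$, use

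$$
s\mapsto s_+^{\,r+1}e_a+(-s)_+^{\,r+1}e_b ,
$$

which is a lifting of the type introduced in [18].

Otherwise $K_v$ is connected, and induction gives an admissible open surjection $\psi:\mathbb R^N\to|K_v|$. For $z\in\mathbb R^N$ and $\xi=(\xi',\xi'')\in\mathbb R^N\times\mathbb R$, define

$$
\Psi(z,\xi):=\|\xi\|^{p}\,\psi\Big(z+\frac{\xi'}{\|\xi\|^2}\Big)\quad(\xi\ne0),\qquad\Psi(z,0):=0 .
$$

For a large integer $p$, polynomial growth shows that all derivatives of order at most $r$ are $O(\|\xi\|^2)$ as $\xi\to0$, locally uniformly in $z$. Thus $\Psi$ is admissible. Its image is $W$.

At points with $\xi\neq0$, $\Psi$ is open because $(z,\xi)\mapsto(\|\xi\|,\ z+\xi'/\|\xi\|^2)$ is a submersion.

Now consider a point $(z,0)$. Since $\psi$ is open and $|K_v|$ is compact, some ball about $z$ is mapped onto $|K_v|$. As $\xi$ ranges over the sphere of radius $s$, the argument of $\psi$ fills the ball about $z$ of radius $1/s$. For every small $s>0$, this sphere is therefore mapped onto $s^p|K_v|$. Hence $\Psi$ is open at $(z,0)$.

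(ii) Assume (L2). Let $K^+$ and $K^-$ be the components of $K_v$, with $K^+=K^-$ if $K_v$ is connected. Let $(T,\psi)$ be a surjective chart of $K^+$. By compactness and Lemma 5.2, there is $\rho$ with $\psi(T(\rho))=|K^+|$.

Write the constraints of $T(q(z)\rho)$ as

$$
\tilde\alpha_j(z,w_1,\dots,w_{j-1})\le w_j\le\tilde\beta_j(z,w_1,\dots,w_{j-1}).
$$

Every coordinate $w_j$ now has bounds. Introduce a free variable $s$ and new coordinates $\xi_j$. For $s>0$, give $\xi_j$ the lower bound

$$
s^{p_j}\,\tilde\alpha_j(z,\ \xi_1/s^{p_1},\dots,\xi_{j-1}/s^{p_{j-1}})
$$

and the corresponding upper bound with $\tilde\beta_j$. For $s\le0$, let both bounds be zero. By polynomial growth, we can choose the positive integers $p_1,p_2,\dots$ successively so that all bounds are admissible. For a large integer $p$, the map

$$
\Psi^+(s,\xi):=s^p\,\psi(\xi_1/s^{p_1},\xi_2/s^{p_2},\dots)\quad(s>0),\qquad\Psi^+(s,\xi):=0\quad(s\le0)
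$$

is admissible too.

Repeat the construction for $K^-$, with the same $z$, with $-s$ in place of $s$, and with a second block of coordinates. Take $p$ large enough for both blocks. We obtain one tower, and $\Psi:=\Psi^++\Psi^-$ maps it onto $W$.

For $s>0$, the second block is zero, and $w_j=\xi_j/s^{p_j}$ is a change of coordinates in which $\Psi=s^p\psi(w)$. This map is open by (5.1). The case $s<0$ is the same.

At $s=0$, both blocks vanish. Since $T(3\rho)$ and its counterpart for $K^-$ are bounded, both blocks tend to zero uniformly as $s\to0$. Any neighborhood of such a point thus contains all feasible points with the same $z$ and small $|s|$. Their images form a neighborhood of $0$ in $W$. Hence $\Psi$ is open. ∎

### 5.3 Characterization of the attainable constraint qualifications

**Theorem 5.1.** *Let $\Gamma$ be nonempty, compact and semialgebraic. Let $K$ be the complex of any triangulation of $\Gamma$, and let $r\ge1$ be an integer. The following statements are equivalent.*

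(a1) *There is a tame, locally equivalent reformulation in which every point of $\Gamma$ is the image of a regular point.*

(a2) *$K$ satisfies (L1).*

(a3) *There is a locally equivalent reformulation with semialgebraic $C^r$ data that satisfies the LICQ at every feasible point.*

*If $\Gamma$ is connected, the reformulation in (a3) can be taken unconstrained. The following statements are also equivalent.*

(b1) *There is a tame, locally equivalent reformulation in which every point of $\Gamma$ is the image of a point where the error bound holds.*

(b2) *$K$ satisfies (L2).*

(b3) *There is a locally equivalent reformulation with semialgebraic $C^r$ data that is quasinormal at every feasible point.*

**Proof.** The implications (a3)⇒(a1) and (b3)⇒(b1) follow from Subsection 2.2. The implications (a1)⇒(a2) and (b1)⇒(b2) follow from Lemma 2.1 and Theorem 4.1.

Assume (a2) or (b2). Lemma 5.4 gives surjective charts $(T_i,\psi_i)$ of the components of $K$, for $i=1,\dots,l$. If $l=1$, use this single chart. Otherwise, use the constraints and the map

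$$
\prod_{i=1}^l(t-i)=0,\quad w^i\in T_i\ \ (i=1,\dots,l),\qquad\psi:=\sum_{i=1}^l\omega_i(t)\,\psi_i(w^i),
$$

where the $\omega_i$ are the Lagrange interpolation polynomials for the nodes $1,\dots,l$.

The equation has simple roots, and $t$ occurs in no other constraint. The system therefore satisfies the LICQ under (a2), and it is quasinormal under (b2) by Lemma 5.1. In both cases, $\psi$ is an open surjection onto $|K|$.

Composing $\psi$ with the given triangulation yields a continuous open semialgebraic surjection onto $\Gamma$. By Theorem 4.1, every triangulation of $\Gamma$ satisfies the same condition, (L1) or (L2). We may therefore repeat the construction for the triangulation in Theorem 2.1.

After multiplication by a semialgebraic $C^r$ cutoff function, that triangulation extends to an admissible map. The passage from our realization of its complex to the one in Theorem 2.1 is linear. The composite map $\pi$ is thus admissible, open and onto $\Gamma$, and Lemma 2.1 applies. ∎

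## 6 Comparison between classes of bilevel programs

We now apply Theorem 5.1 to familiar types of lower-level programs.

**Theorem 6.1.** *Let $X$ be a polytope, let $\Gamma$ be compact and semialgebraic, and let $r\ge1$ be an integer.*

(i) *If $S(x)$ is a singleton for every $x\in X$, then (BP) has an unconstrained, locally equivalent reformulation with semialgebraic $C^r$ data.*

(ii) *If the lower-level program is $\min_y\{d^Ty:Ax+By\le b\}$, then (BP) has a locally equivalent reformulation with semialgebraic $C^r$ data that is quasinormal at every feasible point.*

**Proof.** (i) By compactness, the projection $\Gamma\to X$ is a homeomorphism. The linear constraints of $X$ satisfy the CCP everywhere. Applying Theorem 4.1 to the inverse of the projection gives (L1). Since $\Gamma$ is connected, Theorem 5.1 gives the result.

(ii) The lower-level value function $V$ is continuous and piecewise linear on $X$. The argument in (i) gives an admissible open surjection $(\xi,\nu)$ from some $\mathbb R^N$ onto the graph of $V$ over $X$. Consider

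$$
M:=\{(w,y):\ A\xi(w)+By\le b,\ d^Ty\le\nu(w)\},\qquad\pi(w,y):=(\xi(w),y).
$$

Then $\pi(M)=\Gamma$. If $(x',y')\in\Gamma$ is close to $\pi(w,y)$, there is $w'$ close to $w$ with $\xi(w')=x'$, and $(w',y')\in M$. So $\pi$ is open.

For each $w$, the constraints form a feasible linear system in $y$ whose matrix does not depend on $w$. By Hoffman's theorem [11], the distance from $y$ to its solution set is at most a fixed multiple of the violation. Thus (b1) holds, and Theorem 5.1 gives (b3). ∎

Part (ii) applies to Example 3.1. Hence Theorem 3.1 holds under the CPLD but fails under quasinormality. The next example shows that part (ii) does not extend to all convex lower-level programs.

**Example 6.1.** Let $X=[-1,1]$ and

$$
S(x)=\arg\min_y\{x^2y:\ 0\le y\le1\}.
$$

The lower-level program is linear in $y$ and satisfies the LICQ. We have

$$
\Gamma=([-1,1]\times\{0\})\cup(\{0\}\times[0,1]).
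$$

The link of the origin consists of three points. By Theorem 5.1, no tame, locally equivalent reformulation satisfies the error bound at all its feasible points. The same is true of the CCP.

The table shows when a tame, locally equivalent reformulation can satisfy the stated condition at every feasible point. It assumes that $X$ is a polytope and that $\Gamma$ is compact and semialgebraic.

| Lower-level program | LICQ, MFCQ, CPLD or CCP | Quasinormality or error bound |
|---|---|---|
| Unique solution for every $x$ | always | always |
| Linear, with $x$ in the right-hand side | not always | always |
| Convex in $y$, with polynomial data | not always | not always |

## 7 Conclusions

The conflict between local equivalence and the MFCQ cannot be removed by replacing Wolfe duality with another tame description of the feasible region. For the linear instances of Example 3.1, every such description satisfying the MFCQ, the CPLD or the CCP at its feasible points creates exponentially many spurious local minimizers for one of three fixed objectives. For compact semialgebraic regions, conditions (L1) and (L2) determine exactly which of the constraint qualifications considered here are compatible with local equivalence.

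The results do not cover reformulations whose constraints depend on the upper-level objective. They also do not cover relaxations that enlarge the feasible region, such as the scheme in [13, Section 5]. The constructions of Section 5 come with no useful bound on their size, and it remains to determine when they can be carried out efficiently.

## References

[1] S. Adam-Day, N. Bezhanishvili, D. Gabelaia, V. Marra, The intermediate logic of convex polyhedra, preprint, 2023.

[2] R. Andreani, J. M. Martínez, A. Ramos, P. J. S. Silva, A cone-continuity constraint qualification and algorithmic consequences, *SIAM J. Optim.* 26 (2016).

[3] R. Andreani, J. M. Martínez, M. L. Schuverdt, On the relation between constant positive linear dependence condition and quasinormality constraint qualification, *J. Optim. Theory Appl.* 125 (2005).

[4] M. Benko, P. Mehlitz, On implicit variables in optimization theory, arXiv:2008.08677.

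[5] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] S. Dempe, J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints?, *Math. Program.* 131 (2012).

[7] S. Dempe, P. Mehlitz, Duality-based single-level reformulations of bilevel optimization problems, *J. Optim. Theory Appl.* (2025).

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[9] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

[10] L. Guo, J. J. Ye, J. Zhang, Mathematical programs with geometric constraints in Banach spaces: enhanced optimality, exact penalty, and sensitivity, *SIAM J. Optim.* 23 (2013).

[11] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952).

[12] E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.

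[13] Y. Li, G.-H. Lin, J. Zhang, X. Zhu, A novel approach for bilevel programs based on Wolfe duality, arXiv:2302.06838.

[14] Y. Li, G.-H. Lin, X. Zhu, Solving bilevel programs based on lower-level Mond–Weir duality, *INFORMS J. Comput.* 36 (2024).

[15] A. Ouattara, A. Aswani, Duality approach to bilevel programs with a convex lower level, *Proc. American Control Conference*, 2018.

[16] J. V. Outrata, On the numerical solution of a class of Stackelberg problems, *Z. Oper. Res.* 34 (1990).

[17] W. Pawłucki, Strict $C^p$-triangulations – a new approach to desingularization, *J. Eur. Math. Soc.* 26 (2024), 3863–3909.

[18] O. Stein, Lifting mathematical programs with complementarity constraints, *Math. Program.* 131 (2012).

[19] O. Stein, A. Zemkoho, A true single-level reformulation for pessimistic bilevel optimization, arXiv:2609.38014.

[20] N. Sugishita, M. Carvalho, Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.

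[21] J. J. Ye, D. L. Zhu, Optimality conditions for bilevel programming problems, *Optimization* 33 (1995).
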